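\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\newcommand{\EE}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\boldsymbol{1}}
\newcommand{\fhat}{\widehat{f}}
\newcommand{\ftrue}{f^{\mathrm{o}}}
\newcommand{\MB}{M\!B}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{A short proof of the adaptivity of deep ReLU networks\\
in Besov and mixed smooth Besov spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks are known to learn functions of spatially inhomogeneous smoothness at
nearly the minimax rate. This was shown by Suzuki (2018) for the Besov spaces $B^s_{p,q}$,
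$0<p,q\le\infty$. We give a short proof that starts from the definition of these spaces.
It interpolates the target on a randomly shifted grid, discards the small corrections, and
evaluates the rest with a bounded number of multiplications. It needs no B-splines, wavelets,
Whitney inequality or bit extraction. The resulting networks have fixed depth and $N$ nonzero
parameters in $[-1,1]$, and attain the error $N^{-s/d}$ in $L^r$ whenever $s>d(1/p-1/r)_+$.
The argument extends to mixed smoothness. We also correct two logarithmic exponents in the
original statements.
\end{abstract}

\section{Introduction}

Much of the theory of deep learning asks how large a network must be to approximate, or to
learn, a function of given smoothness. For the ReLU activation and the H\"older space, answers
were given by \citet{yarotsky17} and \citet{schmidt20}. \citet{suzuki18} extended them to the
Besov space, whose members may be smooth in one region and have spikes or jumps in another.
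His main result (Proposition~1 and Theorem~2 there) says that sparse ReLU networks of width
$O(N)$ attain the approximation error $N^{-s/d}$, and that least squares over these networks
attains the minimax rate $n^{-2s/(2s+d)}$ up to logarithms. Linear estimators miss this rate
when $p<2$ \citep{donoho98}. He also gave versions for mixed smoothness (Theorems~1 and~3 there).

The original proof imports the B-spline characterization of Besov spaces \citep{devore88},
which rests on Whitney's inequality and on quasi-interpolants. It also imports an adaptive
recovery theorem \citep{dung11b}, a multiplication network and an oracle inequality, and it
builds one deep subnetwork for each B-spline. The later treatments of \citet{devore21} and
\citet{ali21} likewise start from a spline or wavelet characterization and emulate the basis
functions. \citet{siegel23}, \citet{yang25} and \citet{yangfan26} use piecewise polynomials,
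for $p,q,r\ge1$. They obtain faster rates per parameter by bit extraction, without a bound on
the weights. For the H\"older space, \citet{nagler26} refines bit extraction to remove all
logarithms from the regression rate.

This paper proves the result directly; see Table~\ref{tab:compare}. Its contributions are the
following.
\begin{itemize}
\item[(i)] We prove the approximation and estimation bounds for the Besov space in the full
range of parameters, with smaller networks (Theorems~\ref{thm:app} and~\ref{thm:est}).
Appendices~\ref{app:dec}--\ref{app:est} contain the whole proof. The only fact quoted about
Besov spaces is that their members are continuous when $s>d/p$, and it is used only for
approximation in $L^\infty$.
\item[(ii)] We extend the argument to the mixed smooth Besov space (Theorems~\ref{thm:mapp}
and~\ref{thm:mest}). One orthogonalization step is added to get the right power of the logarithm.
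\end{itemize}

Two logarithmic exponents printed in \citet{suzuki18} cannot hold as stated, and we prove
corrected forms. First, the risk bound has a factor $\log(n)^2$. For exactly the network class
specified there, we show that the true factor is $\log(n)^3$
(Proposition~\ref{prop:lower}).\footnote{We refer throughout to the arXiv version of October
2018. We believe that the conference version already carries the exponent $3$. Our point is
that it cannot be lowered.} Our smaller networks do attain $\log(n)^2$, and even $\log(n)$.
The second correction concerns one parameter range for mixed smoothness
(Remark~\ref{rem:corner}). The lower bounds for linear and for arbitrary estimators do not
involve networks, and we do not reprove them.

\begin{table}[t]
\centering
\caption{The steps of the proof for the Besov space.}
\label{tab:compare}
\begin{tabular}{|l|l|l|}
\hline
Step & \citet{suzuki18} & This work\\ \hline
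Decomposition & B-spline characterization (cited) & Interpolation on a shifted grid\\ \hline
Adaptivity & Adaptive recovery theorem (cited) & Markov's inequality\\ \hline
Network & $N$ subnetworks of depth $\log N$ & $O(1)$ products, fixed depth\\ \hline
Estimation & Oracle inequality (cited) & One exponential moment\\ \hline
\end{tabular}
\end{table}

\section{Set up of function spaces}

Let $\Omega=[0,1]^d$, $s>0$, $m=\lfloor s\rfloor+1$ and $0<p,q\le\infty$. We write
$\|\cdot\|_p$ for the (quasi-)norm of $L^p(\Omega)$ and $U(\mathcal H)$ for the unit ball of a
space $\mathcal H$. Sums and integrals become suprema when an exponent is infinite. Constants
in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the fixed parameters of the problem,
such as $d,s,p,q,r$.

\begin{Definition}[Besov space]
Let $\Delta_h^mf(x)=\sum_{j=0}^m\binom mj(-1)^{m-j}f(x+jh)$ if $x,x+mh\in\Omega$, and $0$
otherwise. With $w_p(f,t)=\sup_{\|h\|_2\le t}\|\Delta_h^mf\|_p$, put
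\[
\|f\|_{B^s_{p,q}}=\|f\|_p+\Big(\int_0^\infty\big(t^{-s}w_p(f,t)\big)^q\frac{\dd t}{t}\Big)^{1/q}.
\]
\end{Definition}

\begin{Definition}[Mixed smooth Besov space, or m-Besov space]
Let $\mathbf e_i$ be the coordinate vectors. For $e\subset\{1,\dots,d\}$ let
$w_p^e(f,t)=\sup_{|h_i|\le t_i}\|(\prod_{i\in e}\Delta^m_{h_i\mathbf e_i})f\|_p$, and put
\[
\|f\|_{\MB^s_{p,q}}=\|f\|_p+\sum_{e\ne\emptyset}\Big(\int_{[0,1]^e}
\Big(w^e_p(f,t)\prod_{i\in e}t_i^{-s}\Big)^q\prod_{i\in e}\frac{\dd t_i}{t_i}\Big)^{1/q}.
\]
\end{Definition}

Both norms are nondecreasing in $p$. When the error is measured in $L^\infty$, our assumptions
give $s>d/p$ and $s>1/p$, respectively. The functions then have continuous representatives
\citep{triebel83,dung11a}, and we use these.

\paragraph{Piecewise polynomials.}
A \emph{polynomial} always has degree less than $m$ in each variable. A \emph{level} is a
vector $k\in\{0,1,\dots\}^d$, and $|k|=\sum_ik_i$. It is \emph{diagonal} if $k=j\one$, where
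$\one=(1,\dots,1)$. The \emph{cells} of level $k$ are the $2^{|k|}$ half-open boxes with sides
$2^{-k_i}$ that partition $[0,1)^d$. The \emph{blocks} of level $k$ are the cells of level
$((k_i-1)_+)_i$, so a block consists of at most $2^d$ cells. Let $V_k$ be the space of
functions that are polynomial on each cell of level $k$. All quasi-norms on a
finite-dimensional space are equivalent, so rescaling gives
\begin{equation}\label{eq:equiv}
\|\varphi\|_p^p\asymp2^{-|k|}\sum_Q\sup_Q|\varphi|^p\qquad(\varphi\in V_k),
\end{equation}
where $Q$ runs over either the cells or the blocks of level $k$.

\section{Approximation error analysis}

Let $\eta(x)=\max\{x,0\}$. The class $\Phi(L,W,S,B)$ consists of the functions
$A_L\circ\eta\circ\dots\circ\eta\circ A_1$, where the $A_\ell$ are affine, the hidden layers
have width at most $W$, and at most $S$ parameters are nonzero, all of them in $[-B,B]$.
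A network can be made deeper by passing its output through $t=\eta(t)-\eta(-t)$. Hence, for
$N\ge2$, we have $\Phi(L_0,N,N,1)\subset\Phi(L,W,S,B)$ whenever
\begin{equation}\label{eq:size}
L\ge L_0,\qquad W\ge N,\qquad S\ge2N+2L,\qquad B\ge1.
\end{equation}
We study the worst case error
$R_r(\mathcal F,\mathcal H)=\sup_{f\in U(\mathcal H)}\inf_{g\in\mathcal F}\|f-g\|_r$.

\subsection{Approximation error analysis for Besov spaces}

On an equally spaced grid, the difference of two successive interpolants is a combination of
finite differences of $f$. If the grid is shifted at random, a sum over the grid has an
integral as its mean, and that integral is the one in the modulus of smoothness. This works
for every $p>0$ and for discontinuous $f$. We shift the nodes and keep the cells fixed, so the
boundary of $\Omega$ needs no special treatment.

Let $u$ be uniform on $[0,1)^d$. For a function $\varphi$ that depends on $u$, write
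$\tn{\varphi}_p=(\EE_u\|\varphi\|_p^p)^{1/p}$.

\begin{Lemma}[Decomposition by shifted interpolation]\label{lem:dec}
Every $f\in U(B^s_{p,q})$ is a sum $f=\sum_kg_k$ over the diagonal levels, convergent in
measure in $(u,x)$, where $g_k\in V_k$ depends on $u$ and $\tn{g_k}_p\lesssim2^{-s|k|/d}$.
\end{Lemma}

The proof is in Appendix~\ref{app:dec}. Controlling interpolation by finite differences goes
back to \citet{whitney57}. Averaging over shifts to reach $p<1$ is known from trigonometric
approximation (see \citealp{burinska00}), and \citet{heinrich08} used randomly shifted
Lagrange interpolation for Sobolev functions.

The second lemma turns any sum of $N$ polynomial pieces into a network. All pieces are
expanded in the same monomials, so the number of multiplications does not grow with $N$.

\begin{Lemma}[Networks for sums of polynomial pieces]\label{lem:net}
Fix $c>0$ and $0<r\le\infty$. Let $N\ge2$ and $g=\sum_{\nu=1}^N1_{Q_\nu}P_\nu$, where each
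$Q_\nu$ is a cell of volume at least $N^{-c}$ and $P_\nu$ is a polynomial with $|P_\nu|\le N^c$
on $Q_\nu$. Then there is $\check g\in\Phi(C,CN,CN,1)$, with $C=C(c,d,m,r)$, such that
\[
\|f-\check g\|_r\lesssim\|f-g\|_r+N^{-c}
\]
for every $f\in L^r(\Omega)$, assumed continuous if $r=\infty$.
\end{Lemma}

The proof is in Appendix~\ref{app:net}. Sharing monomials to keep the depth fixed is an idea
of \citet{petersen18}. The multiplication is that of \citet{yarotsky17} with a wide sawtooth,
as in \citet{lu21}, and the final rescaling of the weights is standard (see, e.g.,
\citealp{nagler26}). To handle the jumps of $g$, we average each indicator along a short
diagonal segment. This gives a relative of the hat function used by \citet{yarotsky18}, and it
takes the place of the median networks of \citet{lu21} and \citet{siegel23}.

\begin{Theorem}[Approximation in the Besov space]\label{thm:app}
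Let $0<p,q,r\le\infty$ and $s>d(1/p-1/r)_+$. There is a constant $L_0$ such that, for $N\ge2$,
\[
R_r(\Phi(L_0,N,N,1),B^s_{p,q})\lesssim N^{-s/d}.
\]
\end{Theorem}

The proof is in Appendix~\ref{app:app}. It joins the two lemmas by thresholding, the usual
device of nonlinear approximation (see, e.g., \citealp{devore21}). The class in Proposition~1
of \citet{suzuki18} has
\begin{equation}\label{eq:suzuki}
L\asymp\log N,\qquad W\asymp N,\qquad S\asymp N\log N,\qquad1\le B\le N^{O(1)},
\end{equation}
and satisfies \eqref{eq:size} for large $N$. So Theorem~\ref{thm:app} implies that proposition.
In one univariate case his formula for the depth collapses to $L=3$; Remark~\ref{rem:three}
covers it.

\subsection{Approximation error analysis for m-Besov spaces}

Our interpolation operators are linear even for $p<1$, so they can be applied one coordinate
at a time. This gives the next result.

\begin{Theorem}[Approximation in the m-Besov space]\label{thm:mapp}
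Let $0<p,q,r\le\infty$ and $s>(1/p-1/r)_+$. Put $\rho=\min\{r,2\}$ if $r<\infty$, and $\rho=1$
if $r=\infty$. There is a constant $L_0$ such that, for $N\ge2$,
\[
R_r(\Phi(L_0,N,N,1),\MB^s_{p,q})\lesssim N^{-s}\log(N)^{(d-1)(s+(1/\rho-1/q)_+)}.
\]
\end{Theorem}

The proof is in Appendix~\ref{app:mixed}. For $N\asymp2^KK^{d-1}$ the bound reads
$2^{-sK}K^{(d-1)(1/\rho-1/q)_+}$. This matches or improves Theorem~1 of \citet{suzuki18},
except when $p<r$, $2<r<\infty$ and $q>2$ all hold. See Remark~\ref{rem:corner} for that range.

\section{Estimation error analysis}

We observe $y_i=\ftrue(x_i)+\xi_i$ for $i=1,\dots,n$. The $x_i$ have a law $P_X$ with bounded
density on $\Omega$, the $\xi_i$ are $N(0,\sigma^2)$, and all are independent. Assume
$\|\ftrue\|_\infty\le F$ for a constant $F\ge1$. The estimator $\fhat$ minimizes
$\sum_i(y_i-\bar f(x_i))^2$ over the clipped networks $\bar f=\min\{\max\{f,-F\},F\}$ with
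$f\in\Phi(L,W,S,B)$. In Appendix~\ref{app:est} we prove, for $n,W\ge2$ and $B\ge1$, the
standard inequality (cf.\ \citealp{schmidt20})
\begin{equation}\label{eq:oracle}
\EE\|\fhat-\ftrue\|_{L^2(P_X)}^2\lesssim\inf_{f\in\Phi(L,W,S,B)}\|f-\ftrue\|_2^2
+\frac{S\,(L\log(BW)+\log n)}{n}.
\end{equation}
The two theorems below follow by inserting Theorems~\ref{thm:app} and~\ref{thm:mapp} with $r=2$.

\subsection{Estimation error in Besov spaces}

\begin{Theorem}\label{thm:est}
Let $0<p,q\le\infty$, $s>d(1/p-1/2)_+$ and $\ftrue\in U(B^s_{p,q})$. Let
$N\asymp n^{d/(2s+d)}$, and let $(L,W,S,B)$ satisfy \eqref{eq:size} and $W,B\le N^{O(1)}$. Then
\[
\EE\|\fhat-\ftrue\|_{L^2(P_X)}^2\lesssim n^{-\frac{2s}{2s+d}}\cdot\frac{SL}{N}\log(n).
\]
\end{Theorem}

For $L=L_0$ and $S\asymp N$, the last factor is $\log(n)$. For Suzuki's $L,W,B$ and $S\asymp N$,
it is $\log(n)^2$, the factor stated in his Theorem~2. For his own $S\asymp N\log N$ it is
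$\log(n)^3$. His covering lemma also gives $\log(n)^3$; one logarithm is dropped where that
lemma is applied. No other argument can recover it.

\begin{Proposition}\label{prop:lower}
Let $P_X$ be uniform, $\sigma>0$ and $\ftrue=0$. If $N\asymp n^{d/(2s+d)}$ and
\eqref{eq:suzuki} holds, then
$\EE\|\fhat-\ftrue\|_2^2\gtrsim n^{-\frac{2s}{2s+d}}\log(n)^3$ for large $n$.
\end{Proposition}

The proof is in Appendix~\ref{app:lower}, and none of the theorems depends on it. It uses the
bit extraction of \citet{bartlett19}. See \citet{ou24} for related lower bounds on covering
numbers.

\subsection{Estimation error in mixed smooth Besov spaces}

\begin{Theorem}\label{thm:mest}
Let $0<p,q\le\infty$, $s>(1/p-1/2)_+$, $v=(1/2-1/q)_+$ and $\ftrue\in U(\MB^s_{p,q})$. Let
$N^{2s+1}\asymp n\log(n)^{2(d-1)(s+v)}$, and let $(L,W,S,B)$ satisfy \eqref{eq:size} and
$W,B\le N^{O(1)}$. Then
\[
\EE\|\fhat-\ftrue\|_{L^2(P_X)}^2\lesssim
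n^{-\frac{2s}{2s+1}}\log(n)^{\frac{2(d-1)(s+v)}{2s+1}}\cdot\frac{SL}{N}\log(n).
\]
\end{Theorem}

The last factor is the same as before. Theorem~3 of \citet{suzuki18} has the same $v$ for
$p<2$, and $(1-1/q)_+\ge v$ in its place for $p\ge2$. The second bound of that theorem has a
slower power of $n$, so it follows as well.

\begin{Remark}\label{rem:corner}
For $p<r$, $2<r<\infty$ and $q>2$, Theorem~1 of \citet{suzuki18} has $(1/r-1/q)_+$ in place of
our $1/2-1/q$. We do not prove this, and it cannot hold in every dimension. Since
$\|\cdot\|_2\le\|\cdot\|_r$, it would give the bound of Theorem~\ref{thm:mest} with
$(1/r-1/q)_+<v$ in place of $v$ and with last factor $\log(n)^3$. For large $d$ this contradicts
the minimax lower bound $n^{-2s/(2s+1)}\log(n)^{2(d-1)(s+v)/(2s+1)}$ in Theorem~4 of the same paper.
\end{Remark}

\section{Conclusion}

The adaptivity of ReLU networks in Besov spaces follows from interpolation on a shifted grid,
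Markov's inequality and a bounded number of multiplications. The construction adapts to the
target through the choice of $N$ boxes, and the depth need not grow with the accuracy. One
logarithm remains in the risk bound. We have not tried to remove it, nor have we considered
how to compute the estimator.

\appendix

\section{Proof of Lemma \ref{lem:dec}}\label{app:dec}

Let $G_k=[0,1)^d\cap\prod_i(u_i+m^{-1}2^{-k_i}\mathbb Z)$. This grid has one uniformly
distributed point in each box of the partition with sides $m^{-1}2^{-k_i}$. Hence, for any
fixed function $\varphi$,
\begin{equation}\label{eq:mean}
\EE_u\,2^{-|k|}\sum_{z\in G_k}|\varphi(z)|^p=m^d\|\varphi\|_p^p.
\end{equation}
Each cell of level $k$ contains an $m\times\dots\times m$ array of nodes, so a unique
$I_kf\in V_k$ agrees with $f$ on $G_k$. The Lagrange basis polynomials are bounded by $m^{dm}$
on their cell, whatever $u$ is. By \eqref{eq:equiv} and \eqref{eq:mean},
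$\tn{I_kf}_\theta\lesssim\|f\|_\theta$ for each $0<\theta\le\infty$. Along the diagonal levels,
$I_kf\to f$ uniformly if $f$ is continuous. By density, $\tn{I_kf-f}_{\min\{p,1\}}\to0$ for
every $f\in L^p$.

Put $g_0=I_0f$, so that $\tn{g_0}_p\lesssim1$. For $k=j\one$ with $j\ge1$, put
\[
g_k=I_kf-I_{k-\one}f=I_k(f-I_{k-\one}f).
\]
In a block $Q$ of level $k$, the nodes of $G_k$ form a $2m\times\dots\times2m$ array, and
$G_{k-\one}$ takes every second node in each direction. So the values of $f-I_{k-\one}f$ on the
array are obtained from those of $f$ by one of $2^d$ matrices, which depend only on $d$ and $m$.
If all $m$-th differences of an array in the coordinate directions vanish, the array comes from
a polynomial, and the matrix annihilates it. The matrix therefore factors through these
differences, and
\[
\sup_Q|g_k|\lesssim\max_{i}\max_{z\in G_k\cap Q}|\Delta^m_{h\mathbf e_i}f(z)|,
\qquad h=2^{-j}/m.
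\]
Now \eqref{eq:equiv} and \eqref{eq:mean} give $\tn{g_k}_p\lesssim w_p(f,2^{-j})$. This is
$O(2^{-js})$ because $w_p(f,\cdot)$ is nondecreasing and $\|f\|_{B^s_{p,q}}\le1$. \qed

\section{Proof of Lemma \ref{lem:net}}\label{app:net}

Write $P_\nu(x)=\sum_{a\in\{0,\dots,m-1\}^d}c_{\nu,a}x^a$. Rescaling $Q_\nu$ to the unit cube
shows that $|c_{\nu,a}|\le N^{O(1)}$. Let $h\ge N^{-c}$ be the shortest side of any $Q_\nu$, and
let $R$ run over the dyadic cubes of side $h$. On $R$ we have
$g=P_R:=\sum_{Q_\nu\supset R}P_\nu$. For a constant $c'$, all $P_R$ and their partial
derivatives are bounded by $N^{c'}$ on $\Omega$.

\emph{Step 1: boxes.} Let $\tau=N^{-b}<h/2$, with $b$ a large constant. For $x\in\Omega$, the
segment $\{(1-\tau)x+t\one:0<t<\tau\}$ lies in $(0,1)^d$, within sup-distance $\tau$ of $x$.
The fraction of it that lies in a box $Q=\prod_i[v_i,w_i)$ is
\[
\chi_Q(x)=\tau^{-1}\eta\Big(\min\big\{\tau,\min_i(w_i-(1-\tau)x_i)\big\}
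-\max\big\{0,\max_i(v_i-(1-\tau)x_i)\big\}\Big).
\]
This is a ReLU network of bounded size, since $\max\{y,z\}=y+\eta(z-y)$. As $\chi_Q$ is
additive in $Q$,
\[
G(x):=\sum_ax^a\sum_\nu c_{\nu,a}\chi_{Q_\nu}(x)=\sum_R\chi_R(x)P_R(x).
\]
So $G(x)$ is a convex combination of the values $P_R(x)$ for the cubes $R$ within $\tau$ of $x$.

In particular, $G=g$ outside a set of measure $2d\tau/h$. For $r<\infty$ this gives
$\|G-g\|_r\le2N^{c'}(2d\tau/h)^{1/r}$. For $r=\infty$ put $D=\|f-g\|_\infty$. By continuity,
$|P_R-f|\le D$ on the closure of $R$. The closed cubes within $\tau$ of $x$ share a point within
$\tau$ of $x$, where their polynomials differ by at most $2D$. One of these cubes contains $x$,
so $|G(x)-f(x)|\le3D+2dN^{c'}\tau$. In both cases, a large $b$ gives
$\|f-G\|_r\lesssim\|f-g\|_r+N^{-c}$.

\emph{Step 2: products.} On $[0,1]$, let $\beta(t)=t(1-t)$, let $H$ be its piecewise linear
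interpolant at the points $j/N$, and let $T(t)=\operatorname{dist}(Nt,2\mathbb Z)$. Both $H$ and
$T$ are networks with one hidden layer of $O(N)$ units. On $[j/N,(j+1)/N]$,
\[
\beta(t)-H(t)=\Big(t-\frac jN\Big)\Big(\frac{j+1}N-t\Big)=N^{-2}\beta(T(t)).
\]
Iterating, $\sum_{i=0}^{\ell-1}N^{-2i}H\circ T^{\circ i}$ is within $N^{-2\ell}$ of $\beta$.
For $|y|,|z|\le M$,
\[
yz=4M^2\Big[\beta\Big(\frac12+\frac{y-z}{4M}\Big)-\beta\Big(\frac12+\frac{y+z}{4M}\Big)\Big].
\]
So, for $M=N^{O(1)}$, a constant $\ell$ gives the product within $N^{-c}$. The $m^d$ inner sums
in $G$ are computed exactly with $O(N)$ parameters. It remains to multiply them a bounded number
of times by coordinates $x_i\in[0,1]$, and these multiplications do not amplify earlier errors.
Thus $G$ is uniformly within $O(N^{-c})$ of a network of bounded depth $L$ with $O(N)$ units and
parameters. The parameters are at most $N^\gamma$ in size, for a constant integer $\gamma$.

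\emph{Step 3: weights.} Divide the $i$-th matrix by $N^\gamma$ and the $i$-th bias by
$N^{\gamma i}$. This puts all parameters in $[-1,1]$ and divides the output by $N^{\gamma L}$.
Restore it with $\gamma L$ copies of $t\mapsto Nt=\sum_{j=1}^N(\eta(t)-\eta(-t))$, each of which
takes two layers and $O(N)$ weights $\pm1$. \qed

\section{Proof of Theorem \ref{thm:app}}\label{app:app}

Replacing $p$ by $\min\{p,r\}$, we may assume $p\le r$. Put $\alpha=s/d$ and
$\delta=1/p-1/r<\alpha$, and fix $\epsilon>0$ with $(1+2\epsilon)\delta\le\alpha-\epsilon$.
Take $g_k$ from Lemma~\ref{lem:dec}, so that $a_k:=2^{\alpha|k|}\tn{g_k}_p\lesssim1$.

Let $K\ge1$ be an integer. If $|k|\le K$, keep all blocks of level $k$. If $|k|=K+\ell$ with
$\ell\ge1$, keep those on which $\sup|g_k|$ exceeds
\[
\lambda_k=2^{(1+2\epsilon)\ell/p}\,\tn{g_k}_p.
\]
Let $n_k$ be the number of kept blocks, and let $g_k'$ equal $g_k$ on them and $0$ elsewhere.
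For $|k|=K+\ell$,
\begin{equation}\label{eq:threshold}
\EE_un_k\lesssim2^{K-2\epsilon\ell},\qquad
\tn{g_k-g_k'}_r\le2^{(1+2\epsilon)\delta\ell}\tn{g_k}_p\le2^{-\alpha K-\epsilon\ell}a_k.
\end{equation}
The first bound is Markov's inequality applied to \eqref{eq:equiv}; for $p=\infty$, $n_k=0$
almost surely. The second follows from $|g_k-g_k'|\le\min\{|g_k|,\lambda_k\}$, which gives
$|g_k-g_k'|^r\le\lambda_k^{r-p}|g_k|^p$ when $r<\infty$.

Put $Z=\sum_k2^{\epsilon(|k|-K)_+}n_k$ and $g=\sum_kg_k'$. Summing geometric series gives
$\EE_uZ\lesssim2^K$, so $g$ is almost surely a finite sum. Subadditivity of
$\tn{\cdot}_r^{\min\{r,1\}}$ and Fatou's lemma give $\tn{f-g}_r\lesssim2^{-\alpha K}$. Also
$\EE_u\sum_k\|g_k\|_p^p\lesssim1$. By Markov's inequality, a single $u$ satisfies
\[
Z\lesssim2^K,\qquad\|f-g\|_r\lesssim2^{-\alpha K},\qquad\sup_k\|g_k\|_p\lesssim1.
\]
By the first bound, $g$ is a sum of $O(2^K)$ polynomial pieces, all on cells with $|k|=O(K)$.
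By the third bound and \eqref{eq:equiv}, each piece is bounded by $2^{O(K)}$.
Lemma~\ref{lem:net}, with a large constant $c$, now gives a network of bounded depth with
$O(2^K)$ units and parameters, all in $[-1,1]$, whose error is $O(2^{-\alpha K})$.

For large $N$, choose $2^K\asymp N$ so that this network lies in $\Phi(L_0,N,N,1)$. For bounded
$N$ use the zero network, since the case $K=1$ shows $\|f\|_r\lesssim1$. \qed

\section{Proofs of Theorems \ref{thm:est} and \ref{thm:mest}}\label{app:est}

In both theorems $N$ is chosen so that the squared approximation error is $O(N/n)$. It
therefore suffices to prove \eqref{eq:oracle}.

Put $M=B(W+d)$. In the sup-norm, each layer is $M$-Lipschitz and the output of layer $i$ is at
most $M^i$. So changing every parameter by at most $1/(nLM^L)$, within $[-B,B]$, changes the
network by at most $1/n$. Listing the position and the rounded value of each nonzero parameter
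gives a $1/n$-net $\mathcal N$, in the sup-norm, of
$\mathcal G=\{\bar f-\ftrue:f\in\Phi(L,W,S,B)\}$ with
\begin{equation}\label{eq:net}
\log|\mathcal N|\lesssim S\,(L\log(BW)+\log n).
\end{equation}

Write $\|\cdot\|$ for the norm of $L^2(P_X)$, and let $\lambda=1/(4\sigma^2+2F^2)$. Every
$g\in\mathcal G$ has $|g|\le2F$. Integrating out the noise and using $e^{-t}\le1-t/2$ on $[0,1]$,
\[
\EE\,e^{-\lambda(g(x_i)^2-2\xi_ig(x_i))}=\EE\,e^{-(\lambda-2\lambda^2\sigma^2)g(x_i)^2}
\le\EE\,e^{-\lambda g(x_i)^2/2}\le e^{-\lambda\|g\|^2/4}.
\]
Put $\mathcal L(g)=\sum_i(g(x_i)^2-2\xi_ig(x_i))$ and $X_g=\lambda(n\|g\|^2/4-\mathcal L(g))$.
Then $\EE e^{X_g}\le1$, and Jensen's inequality gives
$\EE\max_{g\in\mathcal N}X_g\le\log|\mathcal N|$. Moving $g$ by $1/n$ changes $X_g$ by
$O(1+n^{-1}\sum_i|\xi_i|)$, so
\begin{equation}\label{eq:max}
\EE\sup_{g\in\mathcal G}X_g\le\log|\mathcal N|+O(1).
\end{equation}
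The function $\widehat g=\fhat-\ftrue$ minimizes $\mathcal L$ on $\mathcal G$. Thus
$\EE\mathcal L(\widehat g)\le\EE\mathcal L(g)=n\|g\|^2$ for each $g\in\mathcal G$, and
\[
\EE\|\widehat g\|^2\le4\inf_{g\in\mathcal G}\|g\|^2+\frac{4\log|\mathcal N|+O(1)}{\lambda n}.
\]
Clipping does not increase $|f-\ftrue|$, and $P_X$ has a bounded density. This proves
\eqref{eq:oracle}. \qed

\section{Proof of Theorem \ref{thm:mapp}}\label{app:mixed}

Again assume $p\le r$, and let $f\in U(\MB^s_{p,q})$. Now $k$ runs over all levels.

\emph{Decomposition.} Let $I^{(i)}_j$ be the univariate operator of Appendix~\ref{app:dec}
acting on $x_i$, with $I^{(i)}_{-1}=0$. With $e=\{i:k_i>0\}$, put
\[
g_k=\prod_{i=1}^d\big(I^{(i)}_{k_i}-I^{(i)}_{k_i-1}\big)f
=I_k\prod_{i\in e}\big(1-I^{(i)}_{k_i-1}\big)f.
\]
Then $\sum_{k\le j\one}g_k=I_{j\one}f\to f$ in measure. On the nodes of a block, each
$1-I^{(i)}_{k_i-1}$ factors through the $m$-th differences in $x_i$, so their product factors
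through the mixed differences. As before, $\tn{g_k}_p\lesssim w_p^e(f,(2^{-k_i})_i)$. By
monotonicity of the moduli, the numbers $a_k=2^{s|k|}\tn{g_k}_p$ satisfy
$\|a\|_{\ell^q}\lesssim1$.

We need the inequality
\begin{equation}\label{eq:type}
\tn{\textstyle\sum_k\varphi_k}_r^\rho\lesssim\sum_k\tn{\varphi_k}_r^\rho
\end{equation}
for finite sums in which $\varphi_k$ is the restriction of $g_k$ to a union of blocks. For
$r\le1$ and $r=\infty$ it is the triangle inequality. For $1<r<\infty$ we first replace the
$g_k$ by orthogonal components.

\emph{Orthogonalization for $1<r<\infty$.} Let $\Pi_k$ be the tensor product of the univariate
orthogonal projections onto $V_{k_i}\ominus V_{k_i-1}$, with $V_{-1}=\{0\}$. These are the
spaces of \citet{alpert93}. The operator $\Pi_k$ acts separately on each block of level $k$,
with a kernel bounded by $O(2^{|k|})$. It annihilates $V_l$ unless $l\ge k$ coordinatewise.
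For $l\ge k$ and such a block $Q$, $\sup_Q|\Pi_kg_l|$ is at most a constant times the average
of $\sup_R|g_l|$ over the cells $R\subset Q$ of level $l$. Apply \eqref{eq:equiv}, with Jensen's
inequality if $p\ge1$ and subadditivity of $t^p$ if $p<1$. This gives
\[
\|\Pi_kg_l\|_p\lesssim2^{\mu(|l|-|k|)}\|g_l\|_p,\qquad\mu:=(1/p-1)_+<s.
\]
Likewise $\|g_l\|_1\lesssim2^{\mu|l|}\|g_l\|_p$, so $\sum_lg_l$ converges absolutely in $L^1$
to $f$ for almost every $u$. Hence, with $\theta=\min\{p,q,1\}$,
\[
\big(2^{s|k|}\|\Pi_kf\|_p\big)^\theta\lesssim\sum_{l\ge0}2^{-(s-\mu)\theta|l|}a_{k+l}^\theta.
\]
By the triangle inequality in $\ell^{q/\theta}$, the bound $\|a\|_{\ell^q}\lesssim1$ survives
when we redefine $g_k=\Pi_kf$. The sums over $k\le j\one$ are now the projections of $f$ onto
$V_{j\one}$, which converge to $f$ in $L^1$.

Each $\varphi_k$ now lies in the range of $\Pi_k$. For $r=2$, which is all that
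Theorem~\ref{thm:mest} needs, \eqref{eq:type} is Pythagoras' theorem. For other $r$ it is a
Littlewood--Paley type bound (cf.\ \citealp{kudryavtsev11}), which we derive from the inequality
of \citet{burkholder66}: martingale differences $\psi_k$ satisfy
$\|\sum\psi_k\|_r\lesssim\|(\sum\psi_k^2)^{1/2}\|_r$ for $1<r<\infty$. The right side is at most
$(\sum\|\psi_k\|_r^\rho)^{1/\rho}$.

Let $d=1$, and set the term $k=0$ aside. Let $D_j$ be the difference of the conditional
expectations on the cells of levels $j$ and $j-1$. Since $\varphi_k$ has mean zero on each
block, $\varphi_k=\sum_{i\ge0}D_{k+i}\varphi_k$. Since it is a polynomial on each cell,
$\|D_{k+i}\varphi_k\|_r\lesssim2^{-i}\|\varphi_k\|_r$. Apply Burkholder's inequality to
$(D_{k+i}\varphi_k)_k$ and sum over $i$ to get \eqref{eq:type}. For $d>1$, apply this in one
variable at a time, using the triangle inequality of $L^{r/\rho}$ in the others.

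\emph{Thresholding.} Repeat Appendix~\ref{app:app} with $\alpha=s$. The bounds
\eqref{eq:threshold} are unchanged, and there are at most $(j+1)^{d-1}$ levels with $|k|=j$.
Thus $\EE_uZ\lesssim2^KK^{d-1}$. By \eqref{eq:type}, Fatou's lemma and H\"older's inequality,
\[
\tn{f-g}_r^\rho\lesssim2^{-sK\rho}\sum_{\ell\ge1}2^{-\epsilon\ell\rho}\sum_{|k|=K+\ell}a_k^\rho
\lesssim2^{-sK\rho}K^{(d-1)(1-\rho/q)_+}.
\]
Choose $u$ and apply Lemma~\ref{lem:net} as before, now with $N\asymp2^KK^{d-1}$. \qed

\section{Complements on the original network class}\label{app:lower}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Fix a small $\epsilon>0$. Take $J=2^b\asymp\epsilon N$ and an integer
$\ell\asymp\epsilon\log N$. Cut $\Omega$ along $x_1$ into $M=J\ell^2b\asymp N\log(N)^3$ equal
slabs, indexed lexicographically by $(a,i,j)$ with $a\le J\ell$, $i\le\ell$ and $j\le b$. Let
$\Gamma$ be a neighborhood of the slab boundaries of uniform width and measure $n^{-2}$. We
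claim that, for every $t\in[0,1]$ and every $\{0,1\}$-valued $\omega$ that is constant on slabs,
some network of the class equals $t\omega$ outside $\Gamma$.

Let $z_{ai}\in\{0,\dots,J-1\}$ have the binary digits $(\omega_{aij})_j$, and put
$z_a=\sum_i2z_{ai}(2J)^{-i}$. Outside $\Gamma$ the network proceeds as follows.
\begin{enumerate}
\item It computes $a$ and $z_a$, which are step functions of $x_1$ with $J\ell$ steps, by adding
$J$ steps per layer. It then computes $i$ and $j$, which are step functions of $J\ell x_1-a$
with at most $\ell b$ steps.
\item Since $2Jz_a\in[2z_{a1},2z_{a1}+1)$, one hidden layer of width $O(J)$ yields $z_{a1}$.
Repeating this with $2Jz_a-2z_{a1}$ yields the other digits in turn. Meanwhile the network
accumulates $z_{ai}=\sum_{i'}\eta(z_{ai'}-J|i-i'|)$.
\item The $b$ bits of $z_{ai}$ are linear combinations of the units $\eta(z_{ai}-v)$,
$v=0,\dots,J-1$. The $j$-th bit is selected in the same way and multiplied by $t$.
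\end{enumerate}
This takes depth $O(\ell)$, width $O(J)$ and $O(J(\ell+b))$ parameters of size $J^{O(1)}$.
Step~3 of Appendix~\ref{app:net}, with $J$ in place of $N$, brings the parameters into $[-1,1]$
without changing these orders. For large $n$ the constants do not depend on $\epsilon$, so a
small $\epsilon$ proves the claim.

Let $\omega=1$ exactly on the slabs where the noise has a positive sum. The number of sample
points in a slab is binomial with mean $n/M\to\infty$. Hence
$\EE\sum_i\xi_i\omega(x_i)\ge c\sqrt{nM}$ for a constant $c>0$. Compare $\fhat$ with the network
for $t\omega$, where $t=c\sqrt{M/n}$. The points in $\Gamma$ contribute $O(1)$ in mean, so
\[
2\,\EE\sum_i\xi_i\fhat(x_i)\ge-\EE\mathcal L(\fhat)\ge2ct\sqrt{nM}-nt^2-O(1)=c^2M-O(1).
\]
On the other hand, for any fixed $\lambda>0$ and $|g|\le F$,
\[
\EE e^{\lambda\xi_ig(x_i)}=\EE e^{\lambda^2\sigma^2g(x_i)^2/2}\le e^{C_\lambda\|g\|_2^2}.
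\]
So \eqref{eq:max} also holds for $X_g=\lambda\sum_i\xi_ig(x_i)-C_\lambda n\|g\|_2^2$. By
\eqref{eq:net}, $\log|\mathcal N|\le C'M$ with $C'$ independent of $\lambda$. Therefore
\[
C_\lambda n\,\EE\|\fhat\|_2^2\ge(\lambda c^2/2-C')M-O_\lambda(1).
\]
A large constant $\lambda$ gives
$\EE\|\fhat\|_2^2\gtrsim M/n\asymp n^{-2s/(2s+d)}\log(n)^3$.
\end{proof}

\begin{Remark}\label{rem:three}
If $d=1$ and the auxiliary spline order in \citet{suzuki18} is $1$, his formulas give $L=3$ and
$S\asymp W\asymp N$. They allow weights of order $N^{\max\{1,1/p-s\}(s+\delta)/(s-\delta)}$,
where $\delta=(1/p-1/r)_+$. This choice requires $s<\min\{1,1/p\}$. So $p,r<\infty$, our pieces
are constants, and no multiplication is needed.

Increase $r$ to $\max\{p,r\}$ and take $2^J\asymp N^{s/(s-\delta)}$. In Appendix~\ref{app:app},
drop the levels $k>J$ and replace each remaining indicator by a trapezoid with ramps of width
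$2^{-J}$. By \eqref{eq:equiv}, this changes level $k$ by
$O(\min\{1,2^{(k-J)/r}\}2^{\delta k}\|g_k\|_p)$ in $L^r$. In $p$-th mean over $u$, these bounds
decay geometrically on both sides of $k=J$, because $\delta<s<1/p$. Two more applications of
Markov's inequality therefore let us choose $u$ so that the total change is
$O(2^{-J(s-\delta)})=O(N^{-s})$ and the heights are $O(2^{J(1/p-s)})$. The network has one hidden
layer, and both its slopes $2^J$ and its heights are within the allowed size. The risk bound
follows from \eqref{eq:oracle}, with the factor $\log(n)$.
\end{Remark}

\end{document}
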